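# Approximation of measurability constraints without inclusion: sharp conditions and exact worst-case error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier, Chancelier and De Lara proved the convergence of discretized stochastic optimization problems when the information is approximated from within by strongly convergent σ-fields. We study multistage problems whose observations are approximated separately, and not necessarily from within. The cost is continuous with two-sided growth bounds, and the noise converges in probability with uniform integrability. Strong convergence then suffices if each approximation is asymptotically included in its limit, or if the underlying signals have a joint law that is absolutely continuous with respect to the product of its marginals. The first condition is necessary for an approximation to work with every side information. The second is necessary, for atomless signals, if every strongly convergent approximation is to work. For a single decision and an arbitrary sequence of σ-fields, we also compute the exact asymptotic error in the worst case over side information, noise and costs with values in $[0,1]$. This exactness and the first necessity statement assume a uniform random variable independent of the target σ-field.

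*Key words:* stochastic programming; measurability constraints; convergence of σ-fields

*MSC:* 90C15, 49M25, 60A10

## 1. Introduction

Fix a probability space $(\Omega,\mathcal A,\mathbb P)$, whose sub-σ-fields are taken modulo null sets. A decision maker faces a noise $\xi$, and receives at stage $t=1,\dots,T$ an observation described by a σ-field $\mathcal F^t$. With $\mathcal H^t=\mathcal F^1\vee\dots\vee\mathcal F^t$, the optimal value is

$$V(\xi,\mathcal H)=\inf\big\{\mathbb E\,j(u_1,\dots,u_T,\xi)\;:\;u_t\text{ is }\mathcal H^t\text{-measurable for each }t\big\}.\tag{1}$$

An approximation replaces $\xi$ by $\xi_n$ and each $\mathcal F^t$ by $\mathcal F^t_n$, hence $\mathcal H^t$ by $\mathcal H^t_n=\mathcal F^1_n\vee\dots\vee\mathcal F^t_n$.

**Remark 1.1.** For $T=1$ we write $V(\xi,\mathcal F)$. A single decision based on $\mathcal F$ and on *side information* $\mathcal G$ has value $V(\xi,\mathcal F\vee\mathcal G)$. This is also problem (1) with $T=2$ and a dummy first decision.

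A sequence $\mathcal F_n$ converges *strongly* to $\mathcal F$ if $\mathbb E[f|\mathcal F_n]\to\mathbb E[f|\mathcal F]$ in $L^1$ for every integrable $f$ [12]. Let $\Sigma(\mathcal F)$ denote the finitely valued $\mathcal F$-measurable random variables. We use two standard facts.

- **P1.** Strong convergence is equivalent to $\|\mathbb E[f|\mathcal F_n]\|_2\to\|\mathbb E[f|\mathcal F]\|_2$ for all $[0,1]$-valued $f$. Indeed, scaling and polarization give weak convergence of the projections, and convergence of norms makes it strong.
- **P2.** Outside an event of arbitrarily small probability, an element of $\Sigma(\mathcal F^1\vee\dots\vee\mathcal F^t)$ equals $\psi(y_1,\dots,y_t)$, for some function $\psi$ and some $y_s\in\Sigma(\mathcal F^s)$.

We measure the failure of an inclusion $\mathcal F'\subset\mathcal F$ by a guessing error. For finitely valued $y$, set

$$d(y,\mathcal F)=\min_{z\in\Sigma(\mathcal F)}\mathbb P(y\ne z)=1-\mathbb E\max_s\mathbb P(y=s|\mathcal F),$$

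and let

$$\ell(\mathcal F'|\mathcal F)=\sup_{y\in\Sigma(\mathcal F')}d(y,\mathcal F).$$

We call $\mathcal F_n$ *asymptotically included* in $\mathcal F$ if $\ell(\mathcal F_n|\mathcal F)\to0$.

Theorem 3.1 of Carpentier, Chancelier and De Lara [6] treats $T=1$. It assumes strong convergence, the inclusion $\mathcal F_n\subset\mathcal F$, convergence of the noise in $L^q$, and a Lipschitz-type cost. Our purpose is to determine what has to remain of the inclusion, and what error results when it fails.

An example in § 2 shows that the inclusion cannot simply be deleted once there are two observations. The extended convergence theorem is in § 3. The main new results are in § 4: the exact worst-case error, and the necessity of our two substitutes for the inclusion. Earlier work is discussed in § 5.

## 2. Counterexample

The following is a version of a classical obstruction to the continuity of the operation $\vee$ (compare [8, 17]).

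### 2.1 The problem and its value

Let $x$ be uniform on $[0,1)$, with binary digits $d_1,d_2,\dots$, and let $\xi$ be an independent fair bit. Take $\mathcal A=\sigma(x,\xi)$. Two sensors read $x$, so that $\mathcal F^1=\mathcal F^2=\sigma(x)$. After both readings, one chooses $u\in[0,1]$ and pays $|u-\xi|$. By independence, the value is $1/2$.

### 2.2 Discretization

Each sensor retains $n$ digits, and the last digit of the first sensor is disturbed by the noise:

$$\mathcal F^1_n=\sigma(d_1,\dots,d_{n-1},\,d_n+\xi \bmod 2),\qquad \mathcal F^2_n=\sigma(d_1,\dots,d_n).$$

**Lemma 2.1.** *Both sequences converge strongly to $\sigma(x)$.*

*Proof.* The bit $d_n+\xi \bmod 2$ is independent of $(d_1,\dots,d_{n-1},\xi)$. So, if $f$ is a function of $(d_1,\dots,d_m,\xi)$ and $n>m$, both conditional expectations of $f$ equal $\mathbb E[f|x]$. Such functions are dense in $L^1$. □

### 2.3 Where does the error come from?

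The two discretized readings determine $\xi$, so the approximated value is $0$ for every $n$. The σ-field $\mathcal F^1_n$ contains one bit that is absent from $\mathcal F^1$, and $\ell(\mathcal F^1_n|\mathcal F^1)=1/2$. Strong convergence does not detect this bit, because it is useful only together with the second reading.

## 3. Convergence theorem

We work in the following setting.

- The noises take values in a Polish space $\Xi$, and $g:\Xi\to[1,\infty)$ is continuous.
- The control $u_t$ takes values in a nonempty metric space $U_t$, and $w_t:U_t\to[0,\infty)$ is continuous with compact sublevel sets.
- We write $U=\prod_tU_t$ and $w(u)=\sum_tw_t(u_t)$.

We call σ-fields $\mathcal S^1,\dots,\mathcal S^T$ *jointly absolutely continuous* if the image of $\mathbb P$ under $\omega\mapsto(\omega,\dots,\omega)$ is absolutely continuous with respect to $\bigotimes_t\mathbb P|_{\mathcal S^t}$. When $\mathcal S^t=\sigma(x_t)$, this means that the joint law of the signals $x_t$ has a density with respect to the product of its marginals.

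**Theorem 3.1.** *Assume the following.*

- **H1.** *For each $t$, $\mathcal F^t_n\to\mathcal F^t$ strongly. Moreover, one of two conditions holds:*
  - *(a) $\ell(\mathcal F^t_n|\mathcal F^t)\to0$ for each $t$;*
  - *(b) $\mathcal F^t_n\subset\mathcal S^t$ for all $t,n$, where the $\mathcal S^t$ are jointly absolutely continuous.*
- **H2.** *$\xi_n\to\xi$ in probability, and the variables $g(\xi_n)$ are uniformly integrable.*
- **H3.** *$j$ is continuous, and $w(u)-g(\xi)\le j(u,\xi)\le C\,(w(u)+g(\xi))$ for some $C>0$.*

*Then $V(\xi_n,\mathcal H_n)\to V(\xi,\mathcal H)$.*

For $T=1$, condition (b) always holds with $\mathcal S^1=\mathcal A$.

*Proof.*

**Step 1: reduction to finitely many control values.** This step uses only H2 and H3. Let $\eta$ range over $\xi,\xi_1,\xi_2,\dots$. This family is tight and the $g(\eta)$ are uniformly integrable. Write $V_W$ for the value with controls restricted to $W$. We claim that for every $\varepsilon>0$ there is a finite product set $W\subset U$ such that

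$$V(\eta,\mathcal K)\le V_W(\eta,\mathcal K)\le V(\eta,\mathcal K)+\varepsilon\quad\text{for all }\eta\text{ and all filtrations }\mathcal K.\tag{2}$$

Fix $o\in U$ and let $\Gamma=\sup_\eta\mathbb Eg(\eta)$. Comparison with the constant control $o$ shows that only controls with
$$\mathbb Ew(u)\le M:=C(w(o)+\Gamma)+\Gamma$$
matter. Take such a control, and an integer $K\ge1$ with $2^K\ge w(o)$. Since $\sum_{k\ge0}2^k\mathbf 1_{\{w>2^k\}}\le2w$, some $R\in\{2^{K+1},\dots,2^{2K}\}$ satisfies $R\,\mathbb P(B)\le2M/K$, where $B=\{w(u)>R\}$.

Replace $u_t$ by $o_t$ wherever $w_t(u_t)>R$. The new control is admissible, equals $u$ outside $B$, and satisfies $w\le TR$. The cost increases by at most
$$2CTM/K+(C+1)\,\mathbb E[g(\eta)\mathbf 1_B].$$
As $\mathbb P(B)\le M2^{-K}$, this is at most $\varepsilon/2$ for a choice of $K$ independent of $u$, $\eta$ and $\mathcal K$.

The new control lies in the compact set $D=\prod_t\{w_t\le4^K\}$, and $|j|\le C'g$ on $D\times\Xi$ for some $C'$. Choose a compact $\Xi_0$ with $\mathbb E[g(\eta)\mathbf 1_{\{\eta\notin\Xi_0\}}]\le\varepsilon/(8C')$ for all $\eta$. The cost is uniformly continuous on $D\times\Xi_0$. Projecting each coordinate on a fine enough finite net therefore changes the expected cost by at most $\varepsilon/2$. This proves (2).

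For finite $W$, H2 and H3 give $\mathbb E\max_{v\in W}|j(v,\xi_n)-j(v,\xi)|\to0$. Hence

$$\sup_{\mathcal K}|V(\xi_n,\mathcal K)-V(\xi,\mathcal K)|\to0.\tag{3}$$

**Step 2: under (a), $\mathcal H^t_n\to\mathcal H^t$ strongly.** Consider a product $f_1\cdots f_t$, with $f_s$ bounded and $\mathcal F^s$-measurable. It is the $L^2$ limit of the $\mathcal H^t_n$-measurable products $\prod_s\mathbb E[f_s|\mathcal F^s_n]$. By linearity and density, $\mathbb E[f|\mathcal H^t_n]\to f$ for all $f\in L^2(\mathcal H^t)$.

It remains to treat $f$ with $|f|\le1$ and $\mathbb E[f|\mathcal H^t]=0$. By P2, $\|\mathbb E[f|\mathcal H^t_n]\|_1$ is the supremum of $\mathbb E[f\,\psi(y_1,\dots,y_t)]$ over $|\psi|\le1$ and $y_s\in\Sigma(\mathcal F^s_n)$. This expectation becomes zero when each $y_s$ is replaced by its best $\mathcal F^s$-measurable guess. Therefore
$$\|\mathbb E[f|\mathcal H^t_n]\|_1\le2\sum_{s\le t}\ell(\mathcal F^s_n|\mathcal F^s)\to0.$$

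**Step 3: the same holds under (b).** Strong convergence gives $\mathcal F^s\subset\mathcal S^s$. Let $\mathbb Q=\bigotimes_s\mathbb P|_{\mathcal S^s}$, and let $\tilde{\mathbb P}=\rho\,\mathbb Q$ be the diagonal image of $\mathbb P$. On $\Omega^T$, let $\mathcal K_n$ be the product of $\mathcal F^1_n,\dots,\mathcal F^t_n$ and of trivial factors. Define $\mathcal K$ likewise from the limits.

Under $\mathbb Q$, conditional expectations of tensor products factorize, so $\mathcal K_n\to\mathcal K$ strongly. For bounded $f$,
$$\mathbb E_{\tilde{\mathbb P}}[f|\mathcal K_n]=\frac{\mathbb E_{\mathbb Q}[f\rho|\mathcal K_n]}{\mathbb E_{\mathbb Q}[\rho|\mathcal K_n]}.$$
Numerator and denominator converge in $\tilde{\mathbb P}$-probability, and the limit of the denominator is $\tilde{\mathbb P}$-a.s. positive. Thus $\mathcal K_n\to\mathcal K$ strongly under $\tilde{\mathbb P}$.

Pulling back by the diagonal map gives $\mathbb E[f|\mathcal H^t_n]\to\mathbb E[f|\mathcal H^t]$ for $\bigvee_s\mathcal S^s$-measurable $f$. For general $f$, condition first on $\bigvee_s\mathcal S^s$.

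**Step 4: dynamic programming.** For $W=\prod_tW_t$ finite, put $\varphi_T(v)=j(v,\xi)$ and
$$\varphi_{t-1}(v_1,\dots,v_{t-1})=\min_{v_t\in W_t}\mathbb E[\varphi_t(v_1,\dots,v_t)|\mathcal H^t].$$
Then $V_W(\xi,\mathcal H)=\mathbb E\varphi_0$. By Step 2 or 3 and backward induction, the variables defined in the same way from $\mathcal H_n$ converge in $L^1$ to the $\varphi_t$. So $V_W(\xi,\mathcal H_n)\to V_W(\xi,\mathcal H)$, and (2) and (3) conclude the proof. □

**Remark 3.1.** The theorem implies [6, Theorem 3.1], even with the inclusion deleted. There $T=1$, $U=\mathbb R^p$, $\Xi=\mathbb R^d$, the controls lie in $L^r$, $\xi_n\to\xi$ in $L^q$, and
$$|j(u,\xi)-j(u',\xi')|\le\alpha\|u-u'\|^r+\beta\|\xi-\xi'\|^q,\qquad r,q\ge1.$$
Subdividing segments shows that $j$ is $\beta$-Lipschitz in $\xi$. Let $c=\inf_uj(u,0)$. If $c=-\infty$, all values equal $-\infty$.

Otherwise, take as control space the closure of $\{j(u,\cdot):u\in U\}$ for locally uniform convergence, with cost $(f,\xi)\mapsto f(\xi)$. By the Arzelà–Ascoli theorem, our assumptions hold with $w(f)=f(0)-c$ and $g(\xi)=1+|c|+\beta\|\xi\|$. The values are unchanged: finitely valued controls suffice by (2), and each of their values can be approximated by some $j(u,\cdot)$, with dominated convergence.

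Assumption H3 also covers the quadratic cost of [6, § 2], which the theorem of [6] excludes.

**Remark 3.2.** Let $y$ be a real observation with a density, and let $y_n$ be any perturbation of it. Suppose that $\delta_n\downarrow0$ and $(y_n-y)/\delta_n\to0$ in probability. The fractional part of $y/\delta_n$ is asymptotically uniform, so $\lfloor y_n/\delta_n\rfloor=\lfloor y/\delta_n\rfloor$ with probability tending to one. Hence $\sigma(\lfloor y_n/\delta_n\rfloor)$ is asymptotically included in $\sigma(y)$. Since $\delta_n\lfloor y_n/\delta_n\rfloor\to y$ in probability, the argument of Step 2 also gives strong convergence.

## 4. Exact error and converse theorems

### 4.1 The worst-case error

Let $\mathcal F$ and $\mathcal F_n$ be arbitrary σ-fields, with no convergence assumed. For an $\mathcal F$-measurable $\tau$ with values in $[0,1]$ and a finitely valued $y$, set
$$\Phi(y,\tau)=\mathbb E\Big[\sum_s\min\big(\mathbb P(y=s|\mathcal F),\tau\big)-\tau\Big].$$
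Define
$$e^+=\sup_{y\in\Sigma(\mathcal F)}\limsup_n d(y,\mathcal F_n),\qquad e^-=\sup_\tau\,\limsup_n\sup_{y\in\Sigma(\mathcal F_n)}\Phi(y,\tau),$$
and $\ell^*=\limsup_n\ell(\mathcal F_n|\mathcal F)$.

A *test problem* consists of a σ-field $\mathcal G$, noises $\xi_n\to\xi$ in probability in a Polish space $\Xi$, a compact metric space $U$, and a continuous cost $j:U\times\Xi\to[0,1]$. Its error is
$$\Delta_n=V(\xi_n,\mathcal F_n\vee\mathcal G)-V(\xi,\mathcal F\vee\mathcal G).$$

**Theorem 4.1.**

1. *Every test problem satisfies $-e^-\le\liminf\Delta_n\le\limsup\Delta_n\le e^+$.*
2. *Suppose that $\Omega$ carries a uniform random variable on $[0,1]$ independent of $\mathcal F$. Then, over all test problems,*
$$\inf\,\liminf_n\Delta_n=-e^-,\qquad\sup\,\limsup_n\Delta_n=e^+.$$
*It suffices to take $\xi_n=\xi$, $U$ finite, $\Xi$ a compact subset of a Euclidean space, and $j$ Lipschitz.*
3. *One has $\frac23\ell^*\le e^-\le\ell^*$. Both constants are optimal, even among strongly convergent sequences of finite σ-fields.*

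The assumption in part 2 can always be met by passing to $\Omega\times[0,1]$, which changes none of $e^+$, $e^-$, $\ell^*$. The difficulty in part 2 is that the test problem must not depend on $n$. If $\mathcal F_n\to\mathcal F$ strongly, Theorem 3.1 shows that $\Delta_n\to0$ whenever $\mathcal G$ is trivial.

*Proof.*

**Step 1: the two bounds.** By (2) and (3), we may take $\xi_n=\xi$ and $U$ finite. By P2, controls of the form $\psi(y,z)$, with $y\in\Sigma(\mathcal F)$ and $z\in\Sigma(\mathcal G)$, approach $V(\xi,\mathcal F\vee\mathcal G)$. Replacing $y$ by its best $\mathcal F_n$-measurable guess costs at most $d(y,\mathcal F_n)$. Hence $\limsup\Delta_n\le e^+$. Conversely, trivial $\mathcal G$, $\xi=y$ and $j=\mathbf 1_{\{u\ne\xi\}}$ give $\Delta_n=d(y,\mathcal F_n)$. This settles the statements about $e^+$.

For the lower bound, put $r=1-j$ and
$$\tau=\mathbb E\Big[\max_{v\in U}\mathbb E[r(v,\xi)|\mathcal F\vee\mathcal G]\;\Big|\;\mathcal F\Big].$$
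Then $\mathbb E\tau=1-V(\xi,\mathcal F\vee\mathcal G)$. Consider a control $\psi(y,z)$ with $y\in\Sigma(\mathcal F_n)$ and $z\in\Sigma(\mathcal G)$. For each value $s$ of $y$, the control $\psi(s,z)$ is $\mathcal G$-measurable. Since $0\le r\le1$,
$$\mathbb E\big[\mathbf 1_{\{y=s\}}\,r(\psi(s,z),\xi)\,\big|\,\mathcal F\big]\le\min\big(\mathbb P(y=s|\mathcal F),\tau\big).$$
Summing over $s$ and using P2 gives $-\Delta_n\le\sup_{y\in\Sigma(\mathcal F_n)}\Phi(y,\tau)$. Part 1 follows.

In Steps 2 to 5, we fix $\varepsilon\in(0,1)$ and construct a test problem with $\liminf\Delta_n\le-e^-+4\varepsilon$.

**Step 2: a fixed alphabet.** Replacing $\tau$ by $\max(\tau,\varepsilon)$ lowers $\Phi$ by at most $\varepsilon$. So there is $\tau\ge\varepsilon$ such that, for all $n$ in an infinite set $N_0$, some $y\in\Sigma(\mathcal F_n)$ satisfies $\Phi(y,\tau)>e^--2\varepsilon$.

Fix an integer $K\ge\varepsilon^{-2}$. Give each value $s$ of $y$ an independent uniform label $b(s)\in\{1,\dots,K\}$. Write
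$$p_s=\mathbb P(y=s|\mathcal F),\qquad q_i=\sum_{b(s)=i}p_s,\qquad \chi(q)=\frac{\tau}{\max(\tau,q)}.$$
Then
$$\sum_i\min(q_i,\tau)=\sum_sp_s\,\chi(q_{b(s)}),\qquad\sum_s\min(p_s,\tau)=\sum_sp_s\,\chi(p_s).$$
The function $\chi$ is $\varepsilon^{-1}$-Lipschitz. The nonnegative quantity $q_{b(s)}-p_s$ has mean at most $1/K$ over the labels. Some labelling therefore lowers $\Phi$ by at most $\varepsilon$. We obtain $y_n\in\Sigma(\mathcal F_n)$, with values in $\{1,\dots,K\}$, such that

$$\Phi(y_n,\tau)\ge e^--3\varepsilon\qquad(n\in N_0).\tag{4}$$

Choose $\delta>0$ and an integer $M$ with $K\delta\sqrt{2K}+2K/M\le\varepsilon$.

**Step 3: a nearly best fixed predictor.** For $h\in\Sigma(\mathcal A)$, let $p^h_n\in\mathbb R^K$ be the conditional law of $y_n$ given $\mathcal F\vee\sigma(h)$. Put
$$a=\sup_h\,\limsup_{n\in N_0}\mathbb E\|p^h_n\|_2^2\le1.$$
Fix $h$ and an infinite $N_1\subset N_0$ on which $\mathbb E\|p^h_n\|_2^2>a-\delta^2$.

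Let $h'\in\Sigma(\mathcal A)$ determine $h$. By orthogonality, for all large $n\in N_1$,
$$\mathbb E\|p^{h'}_n-p^h_n\|_2^2=\mathbb E\|p^{h'}_n\|_2^2-\mathbb E\|p^h_n\|_2^2\le2\delta^2.$$
For these $n$,

$$\mathbb E\|p^{h'}_n-p^h_n\|_1\le\delta\sqrt{2K}.\tag{5}$$

We write $p^h_n=p_n(h)$, where $p_n(\eta)$ is an $\mathcal F$-measurable probability vector for each value $\eta$ of $h$.

**Step 4: independent innovations.** For every $h'\in\Sigma(\mathcal A)$, there is a uniform variable independent of $\mathcal F\vee\sigma(h')$. Indeed, the uniform variable of the statement has an absolutely continuous conditional law given this σ-field, and it suffices to apply its conditional distribution function to it.

Let $\iota$ be uniform on $\mathbb Z_M=\{0,\dots,M-1\}$ and independent of $\mathcal F\vee\sigma(h)$. For a probability vector $p$, let $c_s(p)=p_1+\dots+p_s$. For $v\in[0,1)$, let $Q(p,v)$ be the index $s$ with $c_{s-1}(p)\le v<c_s(p)$.

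We construct indices $n_1<n_2<\cdots$ in $N_1$ and variables $\theta_k\in\mathbb Z_M$ by induction. Put $h_k=(h,\iota,\theta_1,\dots,\theta_{k-1})$, and choose $n_k$ so that (5) holds with $h'=h_k$. Abbreviate $y=y_{n_k}$ and $p=p^{h_k}_{n_k}$. With $\zeta$ uniform and independent of $\mathcal F\vee\sigma(h_k,y)$, define
$$v_k=c_{y-1}(p)+\zeta p_y,\qquad\theta_k=\lfloor Mv_k\rfloor,\qquad\tilde y_k=Q\big(p_{n_k}(h),\theta_k/M\big).$$
Then $y=Q(p,v_k)$, and $v_k$ is uniform and independent of $\mathcal F\vee\sigma(h_k)$. So the sequence $(\theta_k)$ is i.i.d. uniform and independent of $\mathcal F\vee\sigma(h,\iota)$.

If $\tilde y_k\ne y$, then $v_k$ lies between $c_s(p)$ and $\lceil Mc_s(p_{n_k}(h))\rceil/M$ for some $s$. By (5),

$$\mathbb P(\tilde y_k\ne y_{n_k})\le K\big(\delta\sqrt{2K}+1/M\big).\tag{6}$$

**Step 5: the test problem.** Let $\gamma_k=\theta_k+\iota\bmod M$, and
$$\mathcal G=\mathcal F\vee\sigma(\gamma_1,\gamma_2,\dots).$$
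The sequence $(\gamma_k)$ is independent of $\mathcal F\vee\sigma(h,\iota)$. Hence the conditional law of $(h,\iota)$ given $\mathcal G$ is
$$\pi(\eta,i)=\mathbb P(h=\eta|\mathcal F)/M,$$
on the finite set $Z=h(\Omega)\times\mathbb Z_M$.

Take $\xi=(h,\iota,\pi,\tau)$ as noise and the subsets $u\subset Z$ as control values. Let $j=1-r$, where
$$r(u,\xi)=\mathbf 1_u(h,\iota)\,\frac{\tau}{\max(\tau,\pi(u))}.$$
This cost has values in $[0,1]$, and is Lipschitz because $\tau\in[\varepsilon,1]$. Every $\mathcal G$-measurable control satisfies

$$\mathbb E[r(u,\xi)|\mathcal G]=\min(\pi(u),\tau).\tag{7}$$

In particular, $1-V(\xi,\mathcal F\vee\mathcal G)\le\mathbb E\tau$.

For $s=1,\dots,K$, consider the $\mathcal G$-measurable sets
$$u_{k,s}=\Big\{(\eta,i)\in Z\;:\;Q\Big(p_{n_k}(\eta),\frac{(\gamma_k-i)\bmod M}{M}\Big)=s\Big\}.$$
Counting the multiples of $1/M$ in an interval gives
$$|\pi(u_{k,s})-\mathbb P(y_{n_k}=s|\mathcal F)|\le1/M.$$
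Also, $(h,\iota)\in u_{k,s}$ exactly when $\tilde y_k=s$. Thus $r(u_{k,\tilde y_k},\xi)=\sum_sr(u_{k,s},\xi)$, and (7) yields
$$\mathbb E\,r(u_{k,\tilde y_k},\xi)\ge\mathbb E\tau+\Phi(y_{n_k},\tau)-K/M.$$

The control $u_{k,y_{n_k}}$ is $\mathcal F_{n_k}\vee\mathcal G$-measurable. By (4), (6) and the choice of $\delta$ and $M$, its expected reward is at least $\mathbb E\tau+e^--4\varepsilon$. Hence $\Delta_{n_k}\le-e^-+4\varepsilon$ for every $k$. This proves part 2.

**Step 6: comparison with $\ell^*$.** Let $p_1\ge p_2\ge\cdots$ be a probability vector. For every $\tau\in[0,1]$, we have $\sum_s\min(p_s,\tau)-\tau\le1-p_1$. Thus $e^-\le\ell^*$.

For $\tau=1/3$, the left side equals $2/3$, $1-p_1$ or $4/3-p_1-p_2$, according as zero, one or two entries exceed $1/3$. In each case it is at least $\frac23(1-p_1)$. In the last case, this is the inequality $p_1+3p_2\le2$. Thus $e^-\ge\frac23\ell^*$.

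For the sequence $\mathcal F^1_n$ of § 2, the choice $\tau=1/2$ gives $e^-=\ell^*=1/2$.

For the other constant, take fair bits $b_n$ and uniform variables $z_n$, all independent. Let $y_n$ be the first binary digit of $z_n$ if $b_n=0$, and its first $n$ digits otherwise. Put
$$\mathcal F=\sigma(b_1,b_2,\dots),\qquad\mathcal F_n=\sigma(b_1,\dots,b_n,y_n).$$
Strong convergence follows as in Lemma 2.1, and $\ell^*=3/4$. On $\{b_n=0\}$, any $y\in\Sigma(\mathcal F_n)$ has at most two possible values given $\mathcal F$. So, for fixed $\tau$,
$$\Phi(y,\tau)\le\mathbb E[(1-b_n)\tau+b_n(1-\tau)]\to1/2,$$
because $b_n\to1/2$ weakly in $L^2$. Hence $e^-=1/2=\frac23\ell^*$. □

**Corollary 4.1.** *Suppose that $\Omega$ carries a uniform random variable independent of $\mathcal F$. Then $\Delta_n\to0$ for every test problem if and only if $\mathcal F_n$ converges strongly to $\mathcal F$ and is asymptotically included in $\mathcal F$.*

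*Proof.* Sufficiency follows from Theorem 3.1(a) and Remark 1.1. Conversely, Theorem 4.1 gives $\ell^*=0$. Trivial $\mathcal G$ and the cost $(u-\xi)^2$ on $[0,1]^2$ give strong convergence, by P1. □

### 4.2 Absolute continuity is necessary

**Theorem 4.2.** *Let $x_1,\dots,x_T$ be random vectors with atomless laws. Suppose that their joint law is not absolutely continuous with respect to the product of the marginals. Take $U_t=\Xi=[0,1]$ and $j=(u_T-\xi)^2$. Then there are a noise $\xi$ and finite σ-fields $\mathcal F^t_n\subset\sigma(x_t)$, converging strongly to limits $\mathcal F^t$, such that $V(\xi,\mathcal H_n)$ does not converge to $V(\xi,\mathcal H)$.*

*Proof.* By the isomorphism theorem for atomless standard probability spaces, we may take each $x_t$ uniform on $[0,1)$. Consider the following property.

(J) Whenever $\mathcal F^t_n\subset\sigma(x_t)$ converges strongly to $\mathcal F^t$ for each $t$, the join $\bigvee_t\mathcal F^t_n$ converges strongly to $\bigvee_t\mathcal F^t$.

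If (J) fails, it fails for finite σ-fields. To see this, take a dense sequence $(f_i)$ in $L^2(\sigma(x_1,\dots,x_T))$. By martingale convergence, we can replace the $\mathcal F^t_n$ by finite subfields so that the conditional expectations of $f_1,\dots,f_n$, given each field and given their join, change by at most $1/n$. Property P1 then supplies the required noise.

It remains to show that (J) forces absolute continuity. We use induction on $T$, the case $T=1$ being trivial. Since (J) passes to subfamilies, we may assume that every proper subfamily has an absolutely continuous law. Write $x=x_T$, and let $I_m(z)$ be the dyadic interval of length $2^{-m}$ containing $z$.

**Step 1: binning.** Let $\mathcal G$ be a join of subfields of $\sigma(x_1),\dots,\sigma(x_{T-1})$. Let $\nu$ be the conditional law of $x$ given $\mathcal G$, and put
$$E(\mathcal G)=\{2^m\nu(I_m(x))\to\infty\}.$$
We claim that

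$$x=\mathbb E[x|\mathcal G]\quad\text{a.s. on }E(\mathcal G).\tag{8}$$

For $m\ge k$, put $L=2^{m-k}$ and write $\lfloor2^mx\rfloor=aL+b$, with $0\le a<2^k$ and $0\le b<L$. Given shifts $s_0,\dots,s_{2^k-1}\in\mathbb Z_L$, let $\mathcal B_k$ be generated by the label $b+s_a\bmod L$. This label is independent of $a=\lfloor2^kx\rfloor$. So $\mathcal B_k$ converges strongly to the trivial σ-field, however $m$ and the shifts are chosen for each $k$.

Given $\mathcal B_k\vee\mathcal G$, the law of $x$ is the normalized restriction of $\nu$ to the intervals bearing the observed label. Let $R$ be the $\nu$-mass of those intervals other than $I_m(x)$. Then
$$\big|\mathbb E[x|\mathcal B_k\vee\mathcal G]-x\big|\le2^{-m}+\min\Big(1,\frac R{\nu(I_m(x))}\Big).$$
For independent uniform shifts, $R$ has mean at most $1/L$. By concavity, the last term has mean at most
$$\min\Big(1,\frac{2^k}{2^m\nu(I_m(x))}\Big).$$
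For fixed $k$, this tends to zero on $E(\mathcal G)$ as $m\to\infty$. We can therefore choose $m$ and deterministic shifts, for each $k$, so that $\mathbb E[x|\mathcal B_k\vee\mathcal G]\to x$ in $L^1$ on $E(\mathcal G)$. By (J), the same sequence converges to $\mathbb E[x|\mathcal G]$. This proves (8).

**Step 2: removing one signal.** Let
$$\mathcal G_i=\sigma(2^ix_1\bmod1,\;x_2,\dots,x_{T-1}),\qquad\mathcal G_\infty=\sigma(x_2,\dots,x_{T-1}),$$
where $\mathcal G_\infty$ is trivial if $T=2$. Let $\nu_i$ be the conditional law of $x$ given $\mathcal G_i$.

The field $\mathcal G_0$ is obtained from $\mathcal G_i$ by adjoining a finite partition. Hence $\nu_i\ge c\,\nu_0$, where $c$ is the conditional probability of the realized cell given $\mathcal G_i$. As $c>0$ almost surely, $E(\mathcal G_0)\subset E(\mathcal G_i)$. By (8), $x=\mathbb E[x|\mathcal G_i]$ on $E(\mathcal G_0)$ for every $i$.

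The fields $\sigma(2^ix_1\bmod1)$ decrease to the trivial one, so (J) gives $\mathcal G_i\to\mathcal G_\infty$. Thus $x_T=\mathbb E[x_T|\mathcal G_\infty]$ on $E(\mathcal G_0)$. But $(x_2,\dots,x_T)$ has an absolutely continuous law, which gives no mass to a graph. Hence $\mathbb P(E(\mathcal G_0))=0$.

By the martingale form of the Lebesgue decomposition, $2^m\nu_0(I_m(z))\to\infty$ at almost every $z$ for the singular part of $\nu_0$. This singular part therefore vanishes almost surely. Since $(x_1,\dots,x_{T-1})$ has an absolutely continuous law, so does $(x_1,\dots,x_T)$. □

### 4.3 Convergence in probability is necessary

It is shown in [6] that convergence in distribution of the noise does not suffice. The next observation rules out every notion weaker than convergence in probability.

**Proposition 4.1.** *Let $\mathbb P$ be atomless. Suppose that $V(\xi_n,\sigma(B))\to V(\xi,\sigma(B))$ for every event $B$ and every continuous $j:\{0,1\}\times\Xi\to[0,1]$. Then $\xi_n\to\xi$ in probability.*

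*Proof.* Take $j(0,\cdot)=c\in[0,1]$ and $j(1,\cdot)=f$, with $f:\Xi\to[0,1]$ continuous. Let $p=\mathbb P(B)\in(0,1/2)$. The value is
$$p\min(c,a)+(1-p)\min(c,b),$$
where $a$ and $b$ are the means of $f(\xi)$ on $B$ and on its complement. As a function of $c$, it determines the measure $p\delta_a+(1-p)\delta_b$, and hence $a$, since $p\ne1/2$.

Considering limit points, we get $\mathbb E[f(\xi_n)\mathbf 1_B]\to\mathbb E[f(\xi)\mathbf 1_B]$. By additivity this holds for all events, so $f(\xi_n)\to f(\xi)$ weakly in $L^2$. The same applies to $f^2$, so the convergence is strong. Finally, take for $f$ the truncated distances to the points of a countable dense set. □

## 5. Conclusion

The inclusion assumed in [6] can be replaced by asymptotic inclusion or by joint absolute continuity. Corollary 4.1 and Theorem 4.2 state in what sense each substitute is necessary, and Theorem 4.1 gives the worst-case error of an arbitrary approximation. To our knowledge, these three results are new. We now compare them with earlier approaches.

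**Approximation from within.** The convergence theory of [7, Chapter 8] develops [6] by epi-convergence. Pennanen [14] derives the discretized information from the discretized noise, under an inclusion condition. Both works allow extended-real-valued costs, which we do not treat.

**Convergence of the whole information.** For a single σ-field, continuity of the value in the strong topology goes back to Cotter [8] and Artstein [1]. For filtrations, it belongs to the theory of adapted distributions [11, 2, 3]. We therefore claim no novelty for the case $T=1$ of Theorem 3.1 with compact controls, nor for Step 4 of its proof. Those results start from convergence of the accumulated information. As § 2 shows, this does not follow from convergence of the separate observations. The same obstruction underlies von Weizsäcker's study [17] of decreasing sequences joined with a given σ-field.

**Boylan's approach.** The uniform metric of [4] gives uniform continuity of values [16, 9]. Finite σ-fields cannot approach an atomless one in that metric, whereas they can satisfy H1(a). Theorem 4.1 shows that a one-sided uniform condition is forced even by convergence for each fixed problem. A static counterpart is due to Brooks, Frankel and Kamenica [5], who characterize when one signal is more valuable than another whatever the side information.

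**Milgrom and Weber's approach.** Joint absolute continuity is the condition used in [13] for Bayesian games. Continuity of game and team values under various modes of convergence of the joint law is studied in [10]. In our setting, sufficiency of the condition is a routine change of measure, and the contribution is the converse.

**Borrowed tools.** Steps 3 to 5 of Theorem 4.1 combine the energy increment argument of regularity lemmas, the randomized Rosenblatt transform and the one-time pad. Step 2 of that theorem and Step 1 of Theorem 4.2 use random binning, as in Cover's proof of the Slepian–Wolf theorem [15].
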